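\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\St}{S^{(t)}}
\newcommand{\At}{A^{(t)}}
\newcommand{\Rt}{R^{(t)}}
\newcommand{\Gt}{G^{(t)}}
\newcommand{\gst}{>_{\mathrm{st}}}
\DeclareMathOperator{\re}{Re}
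\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the principle of optimality for returns without expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The return distributions of a finite discounted Markov decision process exist as soon as the rewards have a logarithmic moment, whereas the classical theory of optimal policies needs a first moment. We determine how much of this gap can be closed. If the rewards have a moment of order $1/2$, or only tails of order $o(x^{-1/2})$, then some deterministic stationary policy is optimal in a sense that extends the maximization of expected returns, and no policy improves on it in the stochastic order. The exponent is sharp for every strictly monotone criterion. For each discount factor we construct a process with five states and reward tails of order $O(x^{-1/2})$ in which every finite-memory policy can be improved at all quantiles at once.

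For Pareto, stable and similar rewards, undominated stationary policies exist for every tail index, and above index $1/2$ an optimal one is found by solving finitely many ordinary Bellman equations. The exponent $1/2$ also decides whether distributions can be completely ordered in a way that respects stochastic dominance, mixtures, independent sums and discounting.
\end{abstract}

\noindent\textbf{Keywords:} distributional reinforcement learning; Markov decision process; stationary policy; stochastic dominance; heavy tails; infinite mean\\
\textbf{AMS subject classifications:} Primary: 90C40, 60E15, Secondary: 60H25, 91B06, 68T05

\section{Introduction}\label{sec:introduction}

An agent in reinforcement learning (RL) is judged by its return, the discounted sum of the rewards it collects. The classical theory rests on two facts. The expected return of a stationary policy solves the Bellman equation, and some deterministic stationary policy is at least as good as every other policy. We refer to the second fact as the \emph{principle of optimality}.

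Distributional RL \cite{bdm,bdr} replaces the expected return by the law of the return. Gerstenberg, Neininger and Spiegel \cite{gns} showed that the first fact then needs no expectations. The distributional Bellman equation of a stationary policy has a solution, necessarily unique, if and only if the rewards in essential states have a logarithmic moment. This admits Pareto and stable rewards of any index, and algorithms that evaluate a policy with such rewards are given in \cite{gns2}. These results concern one fixed policy. Here we ask what remains of the second fact. It turns out to hold down to moments of order $1/2$ and no further.

We use the notation of \cite{gns}. The set of probability distributions on a space $\mathcal X$ is $\sP(\mathcal X)$. A \emph{Markov decision process} (MDP) consists of finite sets $\cS$ of states and $\cA$ of actions, and of laws $\rho_{(s,a)}\in\sP(\cS\times\bR)$. At time $t\in\bN_0$ the agent is in state $\St$ and takes an action $\At$. Given everything that has happened so far, the pair $(S^{(t+1)},\Rt)$ of next state and reward has law $\rho_{(\St,\At)}$. We write $p_{(s,a)}$ for the first marginal of $\rho_{(s,a)}$, and $R_{(s,a)}$ for a random variable distributed as the second.

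A \emph{policy} draws $\At$ from a law that depends measurably on all earlier states, actions and rewards and on $\St$. It is \emph{stationary} if this law is a fixed function of $\St$, and \emph{deterministic stationary} if $\At=\pi(\St)$ for a map $\pi:\cS\to\cA$. It has \emph{finite memory} if it can be run with a variable $M^{(t)}$ in a finite set as follows. The law of $M^{(0)}$ depends on $S^{(0)}$, the action $\At$ is drawn from a law depending on $(M^{(t)},\St)$, and $M^{(t+1)}$ is drawn from a law depending measurably on $(M^{(t)},\St,\At,\Rt,S^{(t+1)})$. These rules do not depend on $t$.

Fix a discount factor $\gamma\in(0,1)$. For a policy $\sigma$ started in $s$ we write $\bP^\sigma_s$ and $\bE^\sigma_s$. The \emph{return} and the \emph{return distribution} are
\begin{equation*}
G=\sum_{t=0}^\infty\gamma^t\Rt,\qquad \eta^\sigma_s=\bP^\sigma_s[G\in\cdot\,].
\end{equation*}
All rewards in this note have a moment of some order $\varepsilon\in(0,1]$. Then $\bE^\sigma_s\sum_t|\gamma^t\Rt|^\varepsilon<\infty$, so under every policy $G$ exists and has a moment of order $\varepsilon$.

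Without expectations one has to say what a good policy is. There is a minimal requirement. For $\mu,\nu\in\sP(\bR)$ write $\mu\gst\nu$ if $\mu\neq\nu$ and $\mu((x,\infty))\ge\nu((x,\infty))$ for all $x$. A policy $\pi$ is \emph{dominated} if $\eta^\sigma_s\gst\eta^\pi_s$ for some policy $\sigma$ and some state $s$, and \emph{admissible} otherwise. A dominated policy is rejected by every agent who prefers larger returns, whatever the attitude to risk.

Let $\sP_p$ be the set of laws on $\bR$ with finite $p$-th absolute moment. A \emph{consistent preference} is a complete ordering of laws that respects $\gst$, mixtures, independent sums and discounting; the formal definition is in Section~\ref{sec:preferences}. Our results imply the following.

\begin{theorem}\label{thm:main}
For $\gamma\in(0,1)$ and $p>0$ the following are equivalent:
\begin{itemize}
\item[(i)] every MDP with rewards in $\sP_p$ has an admissible deterministic stationary policy,
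\item[(ii)] every MDP with rewards in $\sP_p$ has an admissible finite-memory policy,
\item[(iii)] there is a consistent preference on $\sP_p$,
\item[(iv)] $p\ge 1/2$.
\end{itemize}
\end{theorem}

Section~\ref{sec:results} contains sharper statements. Theorem~\ref{thm:existence} gives optimal stationary policies for tails of order $o(x^{-1/2})$, and Theorem~\ref{thm:failure} gives a counterexample with tails of order $O(x^{-1/2})$. Theorem~\ref{thm:power} treats the standard heavy-tailed families, and Theorem~\ref{thm:preferences} treats preferences. The proofs are in Section~\ref{sec:proofs}. We first recall the ordinary theory and explain how we extend its notion of optimality.

\subsection{The ordinary principle of optimality}\label{sec:ordinary}

For numbers $r_{(s,a)}$ and non-empty sets $\cA(s)\subseteq\cA$ of allowed actions, the \emph{optimality equation}
\begin{equation}\label{eq:ordinary}
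v_s=\max_{a\in\cA(s)}\Big[r_{(s,a)}+\gamma\sum_{s'\in\cS}p_{(s,a)}(s')v_{s'}\Big],\qquad s\in\cS,
\end{equation}
has a unique solution, by the contraction principle. If $r_{(s,a)}=\bE[R_{(s,a)}]$, then a policy that always takes a maximizing action maximizes the expected return, see \cite{howard,blackwell} or Chapter~6 of \cite{puterman}. Such a policy is admissible. This proves statement (i) of Theorem~\ref{thm:main} for $p\ge1$.

Criteria such as quantiles or expected bounded utilities make sense without moments. However, their optimal policies depend in general on time and on the accumulated reward, see \cite{br,mgv,pires}. We therefore start from another description of the expectation: it is what an agent with a bounded utility maximizes when the stakes are small.

\subsection{Optimality without expectations}\label{sec:notations}

A \emph{utility} is a bounded, non-decreasing Lipschitz function $u:\bR\to\bR$ that is twice continuously differentiable near $0$, with $u(0)=0$ and $u'(0)=1$. Examples are $\arctan$ and the truncation $(x\wedge1)\vee(-1)$. For $\mu\in\sP(\bR)$ put
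\begin{equation*}
U_\mu(\theta)=\int u(\theta x)\,d\mu(x),\qquad\theta\in(0,1].
\end{equation*}
We say that $\mu$ \emph{overtakes} $\nu$ if
\begin{equation}\label{eq:overtake}
\liminf_{\theta\downarrow0}\frac{U_\mu(\theta)-U_\nu(\theta)}{\theta}>0.
\end{equation}
For the truncation this compares the means truncated at $\pm1/\theta$. A policy $\pi$ is \emph{$u$-optimal} if there are no policy $\sigma$ and state $s$ such that $\eta^\sigma_s$ overtakes $\eta^\pi_s$. This is Brock's weak maximality \cite{brock}, with the scale $1/\theta$ in place of the time horizon.

If $\mu$ has a finite mean, then $U_\mu(\theta)/\theta$ converges to it. So for integrable rewards, $u$-optimality is ordinary optimality. For arbitrary laws,
\begin{equation*}
\frac{U_\mu(\theta)-U_\nu(\theta)}{\theta}=\int u'(\theta x)\big[\mu((x,\infty))-\nu((x,\infty))\big]\,dx,
\end{equation*}
and Fatou's lemma gives
\begin{equation}\label{eq:dom-overtake}
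\mu\gst\nu\quad\Longrightarrow\quad\mu\text{ overtakes }\nu.
\end{equation}
Hence $u$-optimal policies are admissible.

The threshold lies between the two classes
\begin{align*}
\sP_o&=\big\{\mu\in\sP(\bR):\ \mu(\bR\setminus[-x,x])=o(x^{-1/2})\text{ as }x\to\infty\big\},\\
\sP_O&=\big\{\mu\in\sP(\bR):\ \mu(\bR\setminus[-x,x])=O(x^{-1/2})\text{ as }x\to\infty\big\}.
\end{align*}
They satisfy $\sP_{1/2}\subset\sP_o\subset\sP_O\subset\sP_p$ for every $p<1/2$.

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:existence}
Let $\gamma\in(0,1)$ and let $u$ be a utility. Every MDP with rewards in $\sP_o$ has a deterministic stationary policy that is $u$-optimal, and hence admissible.
\end{theorem}

No regularity of the tails is assumed. The next example shows where the exponent comes from. Two rewards of tail index $\alpha$ are both of size $1/\theta$ with probability of order $\theta^{2\alpha}$, and this is negligible in \eqref{eq:overtake} exactly when $\alpha>1/2$.

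\begin{example}[Stable rewards]\label{ex:stable}
Let $u=\arctan$. The agent first receives a symmetric $\alpha$-stable reward $Z$, $\alpha\le1/2$. It then either passes or receives an independent copy $Y$, and all later rewards are zero. Every stationary policy has a symmetric return, so $\bE[u(\theta G)]=0$. Let $\sigma$ take $Y$ exactly when $Z<0$. Then
\begin{equation*}
\bE^\sigma[u(\theta G)]=\bE\big[h(\theta Z,\theta\gamma Y);Z<0\big],\qquad h(z,y)=\tfrac12\big(u(z+y)+u(z-y)\big)-u(z).
\end{equation*}
Differentiation in $y$ shows that $h(z,y)>0$ for $z<0$ and $y\ne0$. The event $\{\theta Z\in[-2,-1],\ \theta\gamma Y\in[1,2]\}$ contributes at least a positive multiple of $\theta^{2\alpha}\geq\theta$. So no stationary policy is $u$-optimal.
\end{example}

This example could be blamed on the criterion. The next theorem shows that no other criterion does better.

\begin{theorem}\label{thm:failure}
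For every $\gamma\in(0,1)$ there is an MDP with five states, two actions and rewards in $\sP_O$, and a state $s_0$, such that:
\begin{itemize}
\item[(a)] for every finite-memory policy $\pi$ there is a policy $\sigma$ with
\begin{equation}\label{eq:strict}
\bP^\sigma_{s_0}[G>x]>\bP^\pi_{s_0}[G>x]\qquad\text{for all }x\in\bR,
\end{equation}
\item[(b)] there is one policy $\sigma$ that satisfies \eqref{eq:strict} for all stationary policies $\pi$, randomized ones included.
\end{itemize}
\end{theorem}

The return distributions from $s_0$ are continuous, so \eqref{eq:strict} says that every quantile increases strictly.

\begin{remark}[Distributional optimality equations]
Let $\cT^\pi$ be the distributional Bellman operator of a stationary policy $\pi$. Control methods in distributional RL choose a rule $\cG$ that assigns a stationary policy to each $\eta\in\sP(\bR)^\cS$, for instance by maximizing a risk measure, and look for a solution of $\eta=\cT^{\cG(\eta)}(\eta)$; see Chapter~7 of \cite{bdr}. By the uniqueness in Theorem~1 of \cite{gns}, a solution is the collection of return distributions of the stationary policy $\cG(\eta)$. In the MDP of Theorem~\ref{thm:failure}, a single policy therefore dominates every solution of every such equation.
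\end{remark}

\begin{remark}
Pomatto, Strack and Tamuz \cite{pst} and Tarsney \cite{tarsney} showed that suitable independent noise turns a larger expectation into stochastic dominance. We borrow the idea of a heavy-tailed initial reward. In our construction the agent \emph{observes} this reward, and later chooses between two lotteries whose tails differ by a log-periodic term of size $x^{-1/2}$. The oscillations are made to cancel between different decision times. The gain that remains comes from the dependence between the choice and the initial reward.
\end{remark}

Regular variation does not prevent this failure: all non-zero rewards in Theorem~\ref{thm:failure} can be made Pareto-like, at the cost of heavier tails (Remark~\ref{rem:pareto}). It is enough, however, to exclude oscillation at all non-integrable orders. We say that a finite measure $\mu$ on $\bR$ has \emph{power tails} if each of the functions $\mu((x,\infty))$ and $\mu((-\infty,-x))$, $x\ge1$, is an integrable function plus a finite linear combination of powers $x^{-\beta}$ with $\beta\in(0,1]$. We call these $\beta$ the \emph{exponents} of $\mu$. All laws with finite mean have power tails. So do Pareto, Burr, Cauchy and Student laws and, by the expansions in Chapter~2 of \cite{zolotarev}, all stable laws.

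\begin{theorem}\label{thm:power}
Suppose that all measures $\rho_{(s,a)}(\{s'\}\times\cdot\,)$ have power tails.
\begin{itemize}
\item[(a)] If all exponents exceed $1/2$, then for every utility $u$ there is a deterministic stationary policy $\pi$ with
\begin{equation}\label{eq:uniform}
\lim_{\theta\downarrow0}\frac1\theta\Big(\sup_\sigma\bE^\sigma_s[u(\theta G)]-\bE^\pi_s[u(\theta G)]\Big)=0,\qquad s\in\cS.
\end{equation}
If $\beta_1<\dots<\beta_n$ are the exponents below $1$, then $\pi$ is found by solving $n+2$ equations of the form \eqref{eq:ordinary}, with discount factors $\gamma^{\beta_1},\dots,\gamma^{\beta_n},\gamma,\gamma$.
\item[(b)] Whatever the exponents are, there is an admissible deterministic stationary policy.
\end{itemize}
\end{theorem}

\begin{remark}
The discount factor $\gamma^\alpha$ for tail index $\alpha$ already occurs, for a fixed policy, in the tail formula of Theorem~4 in \cite{gns}. Successive optimization of the coefficients of an expansion goes back to Veinott \cite{veinott}. For bounded rewards, Jaquette \cite{jaquette73,jaquette76} used it to obtain stationary policies that are optimal for exponential utility with small risk aversion; see \cite{bps} for recent results. Those expansions are in the integer moments of the return, none of which need exist here.
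\end{remark}

\begin{remark}
In Theorem~\ref{thm:existence} one cannot ask for \eqref{eq:uniform}. Consider a single choice between two rewards on $[1,\infty)$ with tails $(2\pm\cos\log x)/(3x)$. For the truncation $u$, the quotient in \eqref{eq:overtake} equals $\frac23\sin\log(1/\theta)$, so each action is better by a fixed amount at arbitrarily small $\theta$.
\end{remark}

Finiteness of the state space is essential. On countable state spaces with $\sup_{s,a}\bE|R_{(s,a)}|^p<\infty$, the ordinary theory applies for $p\ge1$, and nothing can be gained below that.

\begin{example}[Countably many states]
Let $p<1$. State $0$ pays a standard Cauchy reward $Z$ and leads to state $1$. In state $n\ge1$ the agent either moves to $n+1$ with reward $0$, or stops and receives $Y_n$. Here $Y_n=L_n$ with probability $n\gamma^{-n}/L_n$ and $Y_n=0$ otherwise, where $L_n\ge1$ is so large that $n\gamma^{-n}L_n^{p-1}\le1$. Thus $\bE[Y_n^p]\le1$.

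Never stopping is dominated by stopping at once. Any other stationary policy stops at some $n$ with probability $q>0$. The difference $g$ of the tail functions of $\gamma^{n+1}Y_{n+1}$ and $\gamma^nY_n$ is bounded, has compact support and has integral $1$. The Cauchy density $f_L$ of scale $L\ge1$ satisfies $|f_L'|\le f_L/L$ and $f_L\le Lf_1$. The first bound gives $f_L*g>0$ everywhere for large $L$, as in \cite{pst}. Now postpone the stop at $n$ by one step with probability $f_L(Z)/(Lf_1(Z))$. This adds $(q/L)\,f_L*g$ to the tail function of the return. So every stationary policy is dominated.
\end{example}

We do not know whether, under a logarithmic moment, every finite MDP has an admissible policy that depends only on the state and the time.

\subsection{Connection to extensions of the expectation}\label{sec:preferences}

The distributional Bellman operator is built from mixtures, independent sums and discounting. Dynamic programming works for the expectation because comparison of means respects these three operations. We ask how far such a comparison can be extended.

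Write $D_\gamma\mu$ for the image of $\mu$ under $x\mapsto\gamma x$. Let $\sP'\subseteq\sP(\bR)$ be closed under finite mixtures, convolution and $D_\gamma$, as are $\sP_p$, $\sP_o$ and $\sP_O$. A \emph{consistent preference} on $\sP'$ is a complete and transitive relation $\succeq$, with strict part $\succ$, such that for all $\mu,\nu,\zeta\in\sP'$ and $q\in[0,1]$:
\begin{itemize}
\item[(P1)] $\mu\gst\nu$ implies $\mu\succ\nu$,
\item[(P2)] $\mu\succeq\nu$ implies $q\mu+(1-q)\zeta\succeq q\nu+(1-q)\zeta$,
\item[(P3)] $\mu\succeq\nu$ implies $\mu*\zeta\succeq\nu*\zeta$,
\item[(P4)] $\mu\succeq\nu$ implies $D_\gamma\mu\succeq D_\gamma\nu$.
\end{itemize}

\begin{theorem}\label{thm:preferences}
\begin{itemize}
\item[(a)] For every utility $u$ there is a relation $\succeq$ on $\sP_o$ that is a consistent preference for all $\gamma\in(0,1)$, orders $\sP_1$ by the mean, and has $\mu\succ\nu$ whenever $\mu$ overtakes $\nu$. For every $\gamma$ and every MDP with rewards in $\sP_o$, all return distributions lie in $\sP_o$, and some deterministic stationary policy $\pi$ satisfies
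\begin{equation*}
\eta^\pi_s\succeq\eta^\sigma_s\qquad\text{for all policies }\sigma\text{ and all }s\in\cS.
\end{equation*}
\item[(b)] For no $\gamma\in(0,1)$ is there a consistent preference on $\sP_O$.
\end{itemize}
\end{theorem}

\begin{remark}
Fritz, Mu and Tamuz proved that for $p<1$ the only monotone map $\sP_p\to\bR$ that is additive under convolution is zero (Theorem~2 in \cite{fmt}). So no real-valued generalized expectation could be inserted into \eqref{eq:ordinary}, and our values are functions of $\theta$ instead. Complete orderings of unbounded lotteries based on truncated means, and their invariance under affine maps, have been studied by Goodsell \cite{goodsell1,goodsell2}; as there, we complete an order by the axiom of choice. Dynamic programming with abstract preferences is treated by Sobel \cite{sobel}. The point of Theorem~\ref{thm:preferences} is to locate the tails for which (P1)--(P4) can hold together.
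\end{remark}

\section{Proofs}\label{sec:proofs}

Asymptotic statements in $\theta$ refer to $\theta\downarrow0$. Constants $C$ may change from line to line and never depend on $\theta$ or on the policy. We write $\Gt=\sum_{j<t}\gamma^jR^{(j)}$ for the reward accumulated before time $t$.

\subsection{Existence of optimal policies: Proof of Theorem~\ref{thm:existence}}\label{sec:existence}

Every utility satisfies
\begin{equation}\label{eq:almost-additive}
|u(x+y)-u(x)-u(y)|\le C\,(|x|\wedge1)(|y|\wedge1),\qquad x,y\in\bR.
\end{equation}
Indeed, let $u$ be twice continuously differentiable on $[-2r,2r]$ with $0<r\le1$. If $|x|,|y|\le r$, the left side equals $|\int_0^x\int_0^yu''(a+b)\,db\,da|\le C|xy|$. If, say, $|x|>r$, it is at most $|u(x+y)-u(x)|+|u(y)|\le C(|y|\wedge1)$, while $|x|\wedge1\ge r$. Further, if $X$ has a law in $\sP_o$, then
\begin{equation}\label{eq:small}
\bE[\theta|X|\wedge1]=\theta\int_0^{1/\theta}\bP[|X|>x]\,dx=o(\sqrt\theta).
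\end{equation}

Let $V$ be the vector space of functions $v:(0,1]\to\bR$ with $\sup_\theta|v(\theta)|/\sqrt\theta<\infty$. By \eqref{eq:small} it contains $U_\mu$ for $\mu\in\sP_o$. For an MDP with rewards in $\sP_o$ it therefore contains
\begin{equation*}
r_{(s,a)}(\theta)=\bE[u(\theta R_{(s,a)})]\qquad\text{and}\qquad v^\sigma_s(\theta)=\sum_{t=0}^\infty\bE^\sigma_s\big[r_{(\St,\At)}(\gamma^t\theta)\big].
\end{equation*}

\begin{proposition}\label{prop:additive}
If the rewards are in $\sP_o$, then $\eta^\sigma_s\in\sP_o$ for all $\sigma$ and $s$, and
\begin{equation*}
\sup_{\sigma,s}\big|\bE^\sigma_s[u(\theta G)]-v^\sigma_s(\theta)\big|=o(\theta).
\end{equation*}
\end{proposition}

\begin{proof}
Let $b(\theta)=\max_{s,a}\bE[\theta|R_{(s,a)}|\wedge1]$ and $B(\theta)=\sum_tb(\gamma^t\theta)$. Both are $o(\sqrt\theta)$ by \eqref{eq:small}. Since $x\mapsto|x|\wedge1$ is subadditive, $\bE^\sigma_s[\theta|\Gt|\wedge1]\le B(\theta)$ for all $t$, and the same holds for $G$. Hence $\bP^\sigma_s[|G|>1/\theta]\le B(\theta)$, and $\eta^\sigma_s\in\sP_o$.

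Apply \eqref{eq:almost-additive} with $x=\theta\Gt$ and $y=\theta\gamma^t\Rt$, and condition on the history up to and including $\At$. This gives
\begin{equation*}
\Big|\bE^\sigma_s\big[u(\theta G^{(t+1)})-u(\theta\Gt)-r_{(\St,\At)}(\gamma^t\theta)\big]\Big|\le C\,B(\theta)\,b(\gamma^t\theta).
\end{equation*}
Summing over $t$ bounds the difference in the statement by $CB(\theta)^2=o(\theta)$.
\end{proof}

Next we order $V$ in a way that is compatible with discounting. A \emph{kernel} is a non-zero discrete measure $k$ on $(0,1]$ with $\int\sqrt y\,dk(y)<\infty$. It acts linearly on $V$ by
\begin{equation*}
(k\star v)(\theta)=\int v(y\theta)\,dk(y).
\end{equation*}
Sums of kernels are kernels. So is the image $kk'$ of $k\otimes k'$ under multiplication, and
\begin{equation}\label{eq:commute}
k\star(k'\star v)=(kk')\star v=k'\star(k\star v).
\end{equation}
Since $0<\int y\,dk(y)<\infty$, kernels preserve the subspace $V_0=\{v\in V:v(\theta)=o(\theta)\}$ and the property $\liminf v(\theta)/\theta>0$. They therefore act on $W=V/V_0$. Let $\cC_0\subset W$ be the set of classes with $\liminf v(\theta)/\theta>0$.

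\begin{proposition}\label{prop:order}
There is a partition $W=\cC\cup\cN$ with $\cC_0\subseteq\cC$ and $0\in\cN$, such that both $\cC$ and $\cN$ are closed under addition and under the action of kernels.
\end{proposition}

\begin{proof}
Consider the subsets of $W\setminus\{0\}$ that contain $\cC_0$ and are closed under addition and kernels. The set $\cC_0$ is one of them, so by Zorn's lemma there is a maximal one, $\cC$. Put $\cN=W\setminus\cC$. We claim that
\begin{equation}\label{eq:N}
v\in\cN\quad\Longleftrightarrow\quad-k\star v\in\cC\cup\{0\}\ \text{ for some kernel }k.
\end{equation}
If $v\in\cC$, the right side would give $0\in\cC$. If $v\notin\cC$, consider
\begin{equation*}
\cC\cup\big\{k\star v+w:\ k\text{ a kernel},\ w\in\cC\cup\{0\}\big\}.
\end{equation*}
This set is closed under addition and kernels and contains $v=\delta_1\star v$. By maximality it contains $0$, which proves \eqref{eq:N}.

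Let $v,v'\in\cN$, with kernels $k,k'$ as in \eqref{eq:N}, and let $l$ be any kernel. By \eqref{eq:commute}, both
\begin{equation*}
-(kk')\star(v+v')=k'\star(-k\star v)+k\star(-k'\star v')\qquad\text{and}\qquad-k\star(l\star v)=l\star(-k\star v)
\end{equation*}
lie in $\cC\cup\{0\}$. Hence $v+v'\in\cN$ and $l\star v\in\cN$.
\end{proof}

We identify functions with their classes and write $v\preceq v'$ if $v-v'\in\cN$. This relation is transitive. It is complete, because $v-v'$ and $v'-v$ cannot both lie in $\cC$.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
For $v\in V^\cS$ define the advantage of action $a$ in state $s$ by
\begin{equation}\label{eq:advantage}
g_{(s,a)}(\theta)=r_{(s,a)}(\theta)+\sum_{s'\in\cS}p_{(s,a)}(s')v_{s'}(\gamma\theta)-v_s(\theta).
\end{equation}
As in the ordinary theory, a telescoping sum gives for every policy $\sigma$
\begin{equation}\label{eq:telescope}
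v^\sigma_s(\theta)-v_s(\theta)=\sum_{t=0}^\infty\bE^\sigma_s\big[g_{(\St,\At)}(\gamma^t\theta)\big]=\sum_{(s',a)}\big(k^\sigma_{s,s',a}\star g_{(s',a)}\big)(\theta).
\end{equation}
Here $k^\sigma_{s,s',a}=\sum_t\bP^\sigma_s[\St=s',\At=a]\,\delta_{\gamma^t}$ is a kernel or zero.

Among the finitely many deterministic stationary policies, choose $\pi$ such that $\sum_sv^\pi_s$ is largest for $\preceq$. Take $v=v^\pi$ in \eqref{eq:advantage}. The Markov property gives $g_{(s,\pi(s))}=0$ for all $s$.

Suppose that $g_{(s',a)}\in\cC$ for some $(s',a)$. Let $\pi'$ take $a$ in $s'$ and agree with $\pi$ elsewhere. By \eqref{eq:telescope},
\begin{equation*}
\sum_sv^{\pi'}_s-\sum_sv^\pi_s=k\star g_{(s',a)}\qquad\text{with}\qquad k=\sum_sk^{\pi'}_{s,s',a}\ge\delta_1.
\end{equation*}
This lies in $\cC$, contrary to the choice of $\pi$. So all advantages lie in $\cN$, and \eqref{eq:telescope} gives $v^\sigma_s-v^\pi_s\in\cN$. By Proposition~\ref{prop:additive},
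\begin{equation}\label{eq:best}
U_{\eta^\sigma_s}-U_{\eta^\pi_s}\in\cN\qquad\text{for all }\sigma\text{ and }s.
\end{equation}
Since $\cN$ does not meet $\cC_0$, the policy $\pi$ is $u$-optimal.
\end{proof}

\subsection{Failure at the threshold: Proof of Theorem~\ref{thm:failure}}\label{sec:failure}

Put
\begin{equation*}
\lambda=\frac12+\frac{2i}{\log\gamma},\qquad\text{so that}\qquad\gamma^{\lambda t}=\gamma^{t/2}e^{2it}.
\end{equation*}
Let $\kappa$ be the probability density proportional to $(1+x^2)^{-3/4}$. Its law lies in $\sP_O$. Since $|\kappa'|\le\frac34\kappa$,
\begin{equation}\label{eq:kappa}
\kappa(x-y)\le3\kappa(x)\qquad\text{for }x\in\bR,\ |y|\le1.
\end{equation}
The improving policies are built from a bounded solution of an Abel integral equation. The formula for it is Abel's classical inversion.

\begin{proposition}\label{prop:abel}
There is a bounded measurable function $\chi:\bR\to\bC$ with
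\begin{equation*}
\int_0^\infty\chi(x-y)\kappa(x-y)\,y^{-\lambda}\,dy=\kappa(x)\qquad\text{for all }x\in\bR.
\end{equation*}
\end{proposition}

\begin{proof}
Let $\phi(z)=\int_0^\infty y^{\lambda-1}\kappa'(z-y)\,dy$ and $L=(1+|z|)/2$. For $0\le y\le L$ we have $1+|z-y|\ge L$, hence $|\kappa'(z-y)|\le CL^{-5/2}$ and $\kappa(z-y)\le CL^{-3/2}$. So the integral over $[0,L]$ is at most $CL^{-2}$ in modulus. Integration by parts turns the rest into
\begin{equation*}
L^{\lambda-1}\kappa(z-L)+(\lambda-1)\int_L^\infty y^{\lambda-2}\kappa(z-y)\,dy,
\end{equation*}
which is at most $CL^{-2}+|\lambda-1|L^{-3/2}$ in modulus. Thus $|\phi|\le C\kappa$.

For $w>0$ the beta integral $\int_0^wy^{-\lambda}(w-y)^{\lambda-1}dy$ equals $\pi/\sin(\pi\lambda)$, and the modulus of its integrand has integral $\pi$. Since $\kappa'$ is integrable, Fubini's theorem gives
\begin{equation*}
\int_0^\infty\phi(x-y)y^{-\lambda}\,dy=\frac{\pi}{\sin(\pi\lambda)}\int_0^\infty\kappa'(x-w)\,dw=\frac{\pi}{\sin(\pi\lambda)}\,\kappa(x).
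\end{equation*}
Take $\chi=\pi^{-1}\sin(\pi\lambda)\,\phi/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
\emph{The transitions.} Let $\cS=\{s_0,\dots,s_4\}$ and $\cA=\{-1,1\}$. Actions do not affect transitions. From $s_0$ the process moves to $s_3$, $s_2$, $s_1$ with probabilities $a_1$, $a_2$, $a_3$. From $s_1$ it moves to $s_1$ or $s_2$ with probability $1/2$ each. It moves from $s_2$ to $s_3$ and from $s_3$ to the absorbing state $s_4$. Started in $s_0$, it visits $s_3$ once, at a time $\tau$ whose law $p_t=\bP[\tau=t]$ is
\begin{equation*}
p_1=a_1,\qquad p_2=a_2,\qquad p_t=a_32^{2-t}\quad(t\ge3).
\end{equation*}
The value of $\tau$ determines the path of states. With $\omega=\gamma^\lambda$ we have
\begin{equation*}
\sum_tp_t\omega^t=\omega\Big(a_1+a_2\omega+a_3\frac{\omega^2}{2-\omega}\Big).
\end{equation*}
The numbers $1$, $\omega$, $\omega^2/(2-\omega)$ have arguments $0$, $2$, $4-\psi$ with $|\psi|\le\pi/6$. The three gaps $2$, $2-\psi$, $2\pi-4+\psi$ are less than $\pi$, so $0$ is interior to the triangle with these vertices. We can therefore choose $a_1,a_2,a_3>0$ with sum $1$ such that
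\begin{equation}\label{eq:root}
\sum_tp_t\gamma^{\lambda t}=0.
\end{equation}

\emph{The rewards.} In $s_0$ the reward $Z$ has density $\kappa$ and is independent of the action and of the next state. In $s_1$, $s_2$, $s_4$ the reward is $0$. In $s_3$, action $a$ gives a non-negative reward with law $\mu_a$ defined by
\begin{equation*}
\mu_a((y,\infty))=\sqrt\delta\,\Big(\frac12(y\vee\delta)^{-1/2}+\frac{a}{4|\lambda|}H(y)\Big),\qquad H(y)=\re\,(y\vee\delta)^{-\lambda},\qquad y\ge0.
\end{equation*}
The number $\delta\in(0,1]$ is fixed below, and $H(y)=0$ for $y<0$. The displayed tail function is continuous, is a constant in $[0,1]$ on $[0,\delta]$, has non-positive derivative on $(\delta,\infty)$, and is $O(y^{-1/2})$. So $\mu_a$ is well defined and lies in $\sP_O$.

\emph{The return distributions.} To a policy started in $s_0$ we associate the function
\begin{equation*}
q(z,t)=\bE\big[A^{(\tau)}\,\big|\,Z=z,\ \tau=t\big].
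\end{equation*}
Every measurable $q:\bR\times\bN\to[-1,1]$ arises from some policy. Since $G=Z+\gamma^\tau R^{(\tau)}$,
\begin{equation}\label{eq:tail}
\bP[G>x]=F(x)+\frac{\sqrt\delta}{4|\lambda|}\Phi_q(x),\qquad\Phi_q(x)=\sum_tp_t\int_0^\infty q(x-y,t)\,H(\gamma^{-t}y)\,\kappa(x-y)\,dy,
\end{equation}
where $F$ does not depend on the policy. The map $q\mapsto\Phi_q$ is linear and is defined for all bounded measurable real $q$. For such $q$ put
\begin{equation*}
\hat q(z)=\sum_tp_t\gamma^{\lambda t}q(z,t),\qquad\|q\|=\sup_z\sum_tp_t\gamma^{t/2}|q(z,t)|.
\end{equation*}
The numbers $H(\gamma^{-t}y)$ and $\re(\gamma^{\lambda t}y^{-\lambda})$ are equal for $y\ge\delta$. For $0<y<\delta$ they differ by at most $2\gamma^{t/2}y^{-1/2}$. With \eqref{eq:kappa} this yields
\begin{equation}\label{eq:error}
\Big|\Phi_q(x)-\re\int_0^\infty\hat q(x-y)\kappa(x-y)\,y^{-\lambda}\,dy\Big|\le12\sqrt\delta\,\|q\|\,\kappa(x).
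\end{equation}

\emph{Improving directions of prescribed sign.} Call times $t_0,\dots,t_3\in\bN$ \emph{spread} if $e^{2it_j}$ is within angle $\pi/12$ of $i^j$ for each $j$. Consecutive directions then enclose angles between $\pi/3$ and $2\pi/3$. Decomposing $w\in\bC$ along the two adjacent directions gives
\begin{equation*}
w=\sum_{j=0}^3c_j(w)e^{2it_j},\qquad c_j(w)\ge0,\qquad\sum_{j=0}^3c_j(w)\le\frac{2|w|}{\sin(\pi/3)}\le3|w|,
\end{equation*}
with continuous functions $c_j$. For a measurable sign function $\epsilon:\bR\to\{-1,1\}$ define
\begin{equation}\label{eq:direction}
d(z,t_j)=\frac{\epsilon(z)\,c_j\big(\epsilon(z)\chi(z)\big)}{p_{t_j}\gamma^{t_j/2}}\quad(j=0,\dots,3),\qquad d(z,t)=0\ \text{ for all other }t.
\end{equation}
Then $d$ is bounded, $\epsilon d\ge0$, $\hat d=\chi$ and $\|d\|\le3\sup|\chi|$. We require $72\sqrt\delta\,\sup|\chi|\le1$. By \eqref{eq:error} and Proposition~\ref{prop:abel},
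\begin{equation}\label{eq:gain}
\Phi_d(x)\ge\tfrac12\kappa(x)>0\qquad\text{for all }x\in\bR,
\end{equation}
for every choice of spread times and of $\epsilon$. Since $1/\pi$ is irrational, every infinite arithmetic progression in $\bN$ contains spread times.

\emph{Proof of (b).} Fix some spread times and take $\epsilon\equiv1$. Let $h_0=1/\sup|d|$ and let $\sigma$ be a policy with function $h_0d$. Neither $\chi$ nor $h_0$ depends on $\delta$. We now fix $\delta$ so small that, in addition, $24\sqrt\delta<h_0$. A stationary policy has a constant function $q$. Then $\hat q=0$ by \eqref{eq:root}, and $\|q\|\le1$. By \eqref{eq:error} and \eqref{eq:gain},
\begin{equation*}
\Phi_q\le12\sqrt\delta\,\kappa<\tfrac12h_0\kappa\le\Phi_{h_0d}.
\end{equation*}
Together with \eqref{eq:tail} this is \eqref{eq:strict}.

\emph{Proof of (a).} Consider a finite-memory policy. The reward $Z$ and the path of states do not depend on the actions, so we may generate them first. Given $Z=z$ and $\tau=t\ge3$, the path contains $t-3$ steps from $s_1$ to $s_1$, all with reward $0$. Hence
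\begin{equation*}
q(z,t)=m(z)\,Q^{t-3}f,\qquad t\ge3.
\end{equation*}
Here the row vector $m(z)$ is the law of $M^{(1)}$ given $Z=z$ and $S^{(1)}=s_1$. The stochastic matrix $Q$ describes the change of the memory in a step from $s_1$ to $s_1$. The column vector $f$ gives the mean action in $s_3$ as a function of the memory at the last visit to $s_1$.

Let $N$ be a common multiple of the periods of the recurrent classes of $Q$. Then $Q^{Nn}$ converges as $n\to\infty$, so $q(z,3+Nn)$ converges uniformly in $z$ to a measurable limit $q_\infty(z)$. Put $\epsilon(z)=-1$ if $q_\infty(z)\ge0$, and $\epsilon(z)=1$ otherwise. For all large $n$ and all $z$ we have $\epsilon(z)q(z,3+Nn)\le1/2$. Choose spread times among these $3+Nn$, define $d$ by \eqref{eq:direction}, and take $h>0$ with $h\sup|d|\le1/2$. At the four chosen times,
\begin{equation*}
\epsilon\,(q+hd)=\epsilon q+h|d|\in[-1,1].
\end{equation*}
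So $q+hd$ is the function of a policy $\sigma$, and \eqref{eq:strict} follows from \eqref{eq:tail} and \eqref{eq:gain}.
\end{proof}

\begin{remark}\label{rem:pareto}
Replace each $\mu_a$ by $\frac12(\mu_a+\nu)$, where $\nu$ is a Pareto law of index $\alpha<1/2$. This changes $F$ and halves the factor in front of $\Phi_q$ in \eqref{eq:tail}. So (a) and (b) persist, and now every non-zero reward has tails asymptotic to a power of $x$.
\end{remark}

\subsection{Power tails: Proof of Theorem~\ref{thm:power}}\label{sec:power}

A \emph{monomial} is a function $\theta^\beta\log^\ell(1/\theta)$ with $\beta\in(0,1]$ and $\ell\in\bN_0$. Monomials are totally ordered by their size as $\theta\downarrow0$. Let $\cE$ be the space of bounded functions $(0,1]\to\bC$ that are a finite linear combination of monomials plus $o(\theta)$. The coefficients are unique. If $f\in\cE$ is not $o(\theta)$, then $f\sim cm$ for a monomial $m$ and a number $c\neq0$, its \emph{leading monomial} and \emph{leading coefficient}. The space $\cE$ is closed under products and under $f\mapsto f(\gamma\,\cdot)$, and each of its elements is $O(\theta^\varepsilon)$ for some $\varepsilon>0$.

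\begin{proposition}\label{prop:expansion}
Let $\mu$ have power tails, and let $w$ be a utility or $w(x)=e^{ix}-1$. Then $\theta\mapsto\int w(\theta x)\,d\mu(x)$ lies in $\cE$. Its expansion involves only $\theta$, $\theta\log(1/\theta)$ and the powers $\theta^\beta$ for exponents $\beta$ of $\mu$.
\end{proposition}

\begin{proof}
The two half-lines are treated in the same way. Since $w$ is bounded,
\begin{equation*}
\int_{(0,\infty)}w(\theta x)\,d\mu(x)=\lim_{K\to\infty}\theta\int_0^Kw'(\theta x)\,\mu((x,\infty))\,dx.
\end{equation*}
By dominated convergence, the interval $[0,1]$ and the integrable part of the tail contribute $c\theta+o(\theta)$. A term $x^{-\beta}$ contributes $\theta^\beta\int_\theta^\infty w'(y)y^{-\beta}dy$. This improper integral converges, by integration by parts. As $w'(y)=w'(0)+O(y)$, it equals
\begin{equation*}
c'+w'(0)\int_\theta^1y^{-\beta}dy+O(\theta^{2-\beta})
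\end{equation*}
for a constant $c'$. Multiplication by $\theta^\beta$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}(a)]
The rewards lie in $\sP_{1/2}\subset\sP_o$. Put $m_j=\theta^{\beta_j}$ for $j\le n$, $m_{n+1}=\theta\log(1/\theta)$, $m_{n+2}=\theta$, and $\beta_{n+1}=\beta_{n+2}=1$. By Proposition~\ref{prop:expansion},
\begin{equation*}
r_{(s,a)}=\sum_{j=1}^{n+2}c^j_{(s,a)}m_j+o(\theta)
\end{equation*}
with real coefficients. Start with $\cA_0(s)=\cA$. For $j=1,\dots,n+2$ let $v^j\in\bR^\cS$ solve
\begin{equation}\label{eq:stages}
v^j_s=\max_{a\in\cA_{j-1}(s)}\Big[\tilde c^{\,j}_{(s,a)}+\gamma^{\beta_j}\sum_{s'}p_{(s,a)}(s')v^j_{s'}\Big],
\end{equation}
and let $\cA_j(s)$ be the set of maximizers. Here $\tilde c^{\,j}=c^j$ for $j\le n+1$, and
\begin{equation*}
\tilde c^{\,n+2}_{(s,a)}=c^{n+2}_{(s,a)}+\gamma\log(1/\gamma)\sum_{s'}p_{(s,a)}(s')v^{n+1}_{s'}.
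\end{equation*}
The correction accounts for $m_{n+1}(\gamma\theta)=\gamma m_{n+1}(\theta)+\gamma\log(1/\gamma)\theta$. Choose $\pi(s)\in\cA_{n+2}(s)$.

Take $v_s=\sum_jv^j_sm_j$ in \eqref{eq:advantage}. The coefficient of $m_j$ in $g_{(s,a)}$ is the bracket in \eqref{eq:stages} minus $v^j_s$. If $a\in\cA_{n+2}(s)$, all coefficients vanish and $g_{(s,a)}=o(\theta)$. Otherwise the first non-zero coefficient is negative, and $g_{(s,a)}(\theta)<0$ for small $\theta$. So for each $\varepsilon>0$ all advantages are at most $\varepsilon\theta$ for small $\theta$, and \eqref{eq:telescope} gives
\begin{equation*}
\sup_\sigma v^\sigma_s(\theta)\le v_s(\theta)+o(\theta),\qquad v^\pi_s(\theta)=v_s(\theta)+o(\theta).
\end{equation*}
Proposition~\ref{prop:additive} now yields \eqref{eq:uniform}.
\end{proof}

For small exponents Proposition~\ref{prop:additive} is not available. We use the Fourier transform of the distributional Bellman equation instead.

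\begin{proof}[Proof of Theorem~\ref{thm:power}(b)]
Let
\begin{equation*}
\varphi^\sigma_s(\theta)=\bE^\sigma_s[e^{i\theta G}],\qquad\hat\rho_{(s,a)}(s',\theta)=\int e^{i\theta r}\rho_{(s,a)}(\{s'\}\times dr).
\end{equation*}
By Proposition~\ref{prop:expansion}, $\hat\rho_{(s,a)}(s',\cdot)-p_{(s,a)}(s')\in\cE$.

\emph{Expansion of the return.} Let $\pi$ be deterministic stationary with transition matrix $P$. Conditioning on the first step gives $\varphi^\pi(\theta)=(P+B(\theta))\varphi^\pi(\gamma\theta)$. The entries of the matrix $B$ lie in $\cE$ and are $O(\theta^\varepsilon)$ for some $\varepsilon>0$. The bounded vector $\psi=\varphi^\pi-\mathbf1$ tends to $0$ with $\theta$, so iteration gives $\psi=J\mathbf1+J\psi$, where
\begin{equation*}
(Jf)(\theta)=\sum_{t=0}^\infty P^tB(\gamma^t\theta)f(\gamma^{t+1}\theta).
\end{equation*}
The operation $h\mapsto\sum_tP^th(\gamma^t\,\cdot)$ preserves finite combinations of monomials and preserves the order $o(\theta)$. Hence $J\mathbf1\in\cE^\cS$, and $J$ maps $\cE^\cS$ to itself. Also, $J$ maps functions of order $O(\theta^b)$, $b\ge0$, to functions of order $O(\theta^{b+\varepsilon})$. For $n\varepsilon>1$ we get $\psi=J\mathbf1+\dots+J^n\mathbf1+o(\theta)$. Thus $\psi\in\cE^\cS$.

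It follows that the functions
\begin{equation*}
g_{(s,a)}(\theta)=\sum_{s'}\hat\rho_{(s,a)}(s',\theta)\varphi^\pi_{s'}(\gamma\theta)-\varphi^\pi_s(\theta)
\end{equation*}
lie in $\cE$. They vanish for $a=\pi(s)$. For any policy $\sigma$, telescoping the sequence $\bE^\sigma_s[e^{i\theta\Gt}\varphi^\pi_{\St}(\gamma^t\theta)]$ gives
\begin{equation*}
\Delta(\theta):=\varphi^\sigma_s(\theta)-\varphi^\pi_s(\theta)=\sum_{t=0}^\infty\bE^\sigma_s\big[e^{i\theta\Gt}g_{(\St,\At)}(\gamma^t\theta)\big].
\end{equation*}
Consider the pairs $(s',a)$ that occur with positive probability under $\bP^\sigma_s$. If $g_{(s',a)}=o(\theta)$ for all of them, then $\Delta=o(\theta)$. Otherwise let $m=\theta^\beta\log^\ell(1/\theta)$ be the largest of their leading monomials, and let $c_{(s',a)}$ be the coefficient of $m$ in $g_{(s',a)}$. For these pairs and $\theta\le1/e$ we have $|g_{(s',a)}(\gamma^t\theta)|\le C\gamma^{\beta t}(1+t)^\ell m(\theta)$. By dominated convergence,
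\begin{equation}\label{eq:leading}
\lim_{\theta\downarrow0}\frac{\Delta(\theta)}{m(\theta)}=\sum_{t=0}^\infty\gamma^{\beta t}\,\bE^\sigma_s\big[c_{(\St,\At)}\big].
\end{equation}

\emph{Choice of the policy.} Call $c\in\bC$ \emph{positive} if $\im c>0$, or if $\im c=0$ and $\re c>0$. Call it \emph{negative} if $-c$ is positive. The sign of the leading coefficient of a difference orders $\cE$ totally, up to terms $o(\theta)$. Choose a deterministic stationary $\pi$ for which $\sum_s(\varphi^\pi_s-1)$ is largest. Suppose some $g_{(s',a)}$ had a positive leading coefficient. By \eqref{eq:leading}, switching to $a$ in $s'$ would then increase this sum. So each $g_{(s',a)}$ is $o(\theta)$ or has a negative leading coefficient. By \eqref{eq:leading} again, for every $\sigma$ and $s$,
\begin{equation}\label{eq:alternatives}
\Delta=o(\theta)\qquad\text{or}\qquad\Delta\sim c\,\theta^\beta\log^\ell(1/\theta)\ \text{ with }c\text{ negative}.
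\end{equation}

\emph{Admissibility.} Suppose that $\eta^\sigma_s\gst\eta^\pi_s$. We use $\arctan y=\int_0^\infty\sin(\xi y)e^{-\xi}\xi^{-1}d\xi$. Both laws have a moment of positive order, so Fubini's theorem applies and gives, for $z\in\bR$,
\begin{equation*}
I(\theta,z):=\int\arctan(\theta x-z)\,d(\eta^\sigma_s-\eta^\pi_s)(x)=\im\int_0^\infty\Delta(\theta\xi)\,e^{-(1+iz)\xi}\,\frac{d\xi}{\xi}.
\end{equation*}
Dominance implies $I\ge0$, and $\liminf I(\theta,0)/\theta>0$ by \eqref{eq:dom-overtake}. Note that $|\Delta|\le2$ on $(0,\infty)$.

In the first case of \eqref{eq:alternatives}, dominated convergence gives $I(\theta,0)=o(\theta)$, a contradiction. In the second case, $|\Delta(\theta\xi)|\le C\xi^\beta(1+|\log\xi|)^\ell\,\theta^\beta\log^\ell(1/\theta)$ for $\theta\le1/e$ and all $\xi>0$. Hence
\begin{equation*}
0\le\lim_{\theta\downarrow0}\frac{I(\theta,z)}{\theta^\beta\log^\ell(1/\theta)}=\Gamma(\beta)\,\im\big(c\,(1+iz)^{-\beta}\big)\qquad\text{for all }z\in\bR.
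\end{equation*}
Taking $z=0$ gives $\im c\ge0$, so $c$ is a negative real number. Then the right side is negative at $z=-1$. This contradiction shows that $\pi$ is admissible.
\end{proof}

\subsection{Preferences: Proofs of Theorems~\ref{thm:preferences} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:preferences}]
(a) Take $\cC$ and $\cN$ from Proposition~\ref{prop:order}; they do not depend on $\gamma$ or on the MDP. Define $\mu\succeq\nu$ by $U_\nu-U_\mu\in\cN$. This relation is complete and transitive, and $\mu\succ\nu$ means $U_\mu-U_\nu\in\cC$. As $\cC_0\subseteq\cC$, overtaking implies strict preference, and (P1) follows from \eqref{eq:dom-overtake}. For $\mu\in\sP_1$ the class of $U_\mu$ is $\theta$ times the mean, so $\sP_1$ is ordered by the mean.

Property (P2) is trivial for $q=0$ and follows for $q>0$ by applying the kernel $q\delta_1$. The kernel $\delta_\gamma$ gives (P4). By \eqref{eq:almost-additive} and \eqref{eq:small} we have $U_{\mu*\zeta}=U_\mu+U_\zeta+o(\theta)$, which gives (P3). The claims on MDPs are Proposition~\ref{prop:additive} and \eqref{eq:best}.

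(b) Let $\succeq$ be a consistent preference on $\sP_O$, and consider the MDP of Section~\ref{sec:failure}. By completeness there is an action $a$ with $\mu_a\succeq\mu_{-a}$. Let $\pi$ always take $a$. The proof of Theorem~\ref{thm:failure}(a) gives a policy $\sigma$ with $\eta^\sigma_{s_0}\gst\eta^\pi_{s_0}$ that takes $-a$ in $s_3$ only at four times $t_0,\dots,t_3$. Define the finite measures
\begin{equation*}
b_j=\bP^\sigma_{s_0}\big[Z\in\cdot\,,\ \tau=t_j,\ A^{(\tau)}=-a\big],\qquad\zeta=\bP^\sigma_{s_0}\big[G\in\cdot\,,\ A^{(\tau)}=a\big].
\end{equation*}
Those that are non-zero are multiples of laws in $\sP_O$, and
\begin{equation*}
\eta^\pi_{s_0}=\zeta+\sum_{j=0}^3b_j*D_\gamma^{t_j}\mu_a,\qquad\eta^\sigma_{s_0}=\zeta+\sum_{j=0}^3b_j*D_\gamma^{t_j}\mu_{-a}.
\end{equation*}
Replace $\mu_a$ by $\mu_{-a}$ in one term at a time. By (P4), (P3) and (P2), each law is at least as good as the next. Hence $\eta^\pi_{s_0}\succeq\eta^\sigma_{s_0}$, which contradicts (P1).
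\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $p\ge1/2$, then $\sP_p\subset\sP_o$. Theorem~\ref{thm:existence} gives (i), and hence (ii). Restricting the preference of Theorem~\ref{thm:preferences}(a) gives (iii).

If $p<1/2$, then $\sP_O\subset\sP_p$. By Theorem~\ref{thm:failure}(a), statement (ii) fails, and hence so does (i). A consistent preference on $\sP_p$ would restrict to one on $\sP_O$, so (iii) fails by Theorem~\ref{thm:preferences}(b).
\end{proof}

\end{document}
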